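# When Can an Extra Communication Step Hurt? A Sharp Sample Threshold for Distributed Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based least squares, agents average their sufficient statistics for $T$ steps and then solve the normal equations. Known error bounds decrease with $T$. We ask whether the error itself does. For centered Gaussian features, the answer depends on the number $t$ of samples per agent and the dimension $n$. If $t\ge n$ and $t$ exceeds an absolute constant, an extra step never increases the mean squared error of any agent on any network. If $t<n$, even by one sample, there is a network on which it does. We also show, with no loss in constants, that $T$ steps are at least as good as centralized least squares with $t/W^{2T}(i,i)$ samples, where $W$ is the weight matrix.

## I. Introduction

A network can solve a least squares problem by running average consensus on the two sides of the normal equations. Each step has a cost, so the iteration is stopped early, in the expectation that more steps would have bought more accuracy. However, the averaged Gram matrix is random and must be inverted. It is therefore not clear that better agreement gives a better estimate.

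The scheme goes back to Xiao, Boyd and Lall [2], who proved convergence to the maximum likelihood estimate; see also [3]. Xin, Chiu and Sundaram [1] gave finite sample bounds for an online version with Gaussian features, and used them to weigh error against communication. Their bound decreases with the number of steps, but it does not order the actual errors. For stochastic gradient descent, [4] measures the benefit of averaging by an effective number of neighbors.

The high-dimensional limits of weighted and distributed least squares are studied in [5]–[7]. Such limits cannot order two finite sample errors whose difference is arbitrarily small. Classical majorization results [8], [9] give exact comparisons for convex functions of a weighted sum, but the error here is not of that form. It is also known that more *samples* can hurt an interpolating estimator [10]. In our question the samples are fixed, and only the communication changes.

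In this paper, we show that communication is harmless on every network if and only if each agent has at least as many samples as there are features. Necessity is proved for all $(t,n)$, and sufficiency for all but finitely many pairs. The positive result says that the exact risk of weighted least squares is Schur-convex in the agents' weights. We also prove a mean square bound that, unlike [1, Theorem 3], has no additive network term and does not depend on the size of the unknown parameter.

## II. Notation

We write $A^*$ for the transpose, $A^\dagger$ for the pseudoinverse, and $\|A\|$, $\|A\|_F$ for the spectral and Frobenius norms. The symbol $W^T$ denotes a matrix *power*. The vector $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\mathbb E[F;E]$ is the expectation of $F$ times the indicator of the event $E$. The letters $c,C$ denote positive constants that may change between occurrences. A quantity has *bounded moments* if each fixed moment is bounded for all large $t$, uniformly in the dimension and the network.

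## III. Problem Formulation

We use the model of [1]. Each of $m$ agents has observed
$$y_{j,k}=\Theta x_{j,k}+\eta_{j,k},\qquad k=1,\dots,t,$$
where $\Theta\in\mathbb R^{l\times n}$ is unknown.

**Assumption 1.** The vectors $x_{j,k}\sim\mathcal N(\mu_{j,k},\sigma_x^2I_n)$ and $\eta_{j,k}\sim\mathcal N(0,\sigma_\eta^2I_l)$ are all independent, with $\sigma_x,\sigma_\eta>0$. The features are *centered* if every $\mu_{j,k}=0$.

**Assumption 2.** The matrix $W$ is symmetric, stochastic and supported on the communication graph, with self-loops allowed. Apart from a simple eigenvalue $1$, its eigenvalues have modulus at most $\rho(W)<1$.

Agent $j$ starts a communication phase from $\alpha_j=\sum_ky_{j,k}x_{j,k}^*$ and $\beta_j=\sum_kx_{j,k}x_{j,k}^*$. After $T\ge0$ steps, agent $i$ holds
$$\bar\Theta_i=\Big(\sum_jW^T(i,j)\alpha_j\Big)\Big(\sum_jW^T(i,j)\beta_j\Big)^\dagger .$$
Let $\mathcal E_i(t,T)=\mathbb E\|\bar\Theta_i-\Theta\|_F^2\in[0,\infty]$. We ask for which $(t,n)$ we have
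$$\mathcal E_i(t,T+1)\le\mathcal E_i(t,T)\quad\text{for all }m,\ W,\ i,\ T. \tag{1}$$

## IV. The Estimate as Weighted Least Squares

Let $X_j\in\mathbb R^{t\times n}$ have rows $x_{j,k}^*/\sigma_x$, and let $B_j=X_j^*X_j$. Stack the $X_j$ into a matrix $X$ with rows $x_a^*$. Given weights $w\ge0$, put $d_a=w_j$ when row $a$ belongs to agent $j$, and let $D=\operatorname{diag}(d_a)$. Define
$$\beta=X^*DX,\qquad G=\beta^{-1},\qquad Q=X^*D^2X,$$
$$r=\|GX^*D\|_F^2=\operatorname{tr}(G^2Q),\qquad R(w)=\mathbb E\,r .$$
If at least $n$ rows have positive weight, then $\beta$ is almost surely invertible. Averaging over the noise then gives
$$\mathcal E_i(t,T)=l\sigma_\eta^2\sigma_x^{-2}\,R(W^Te_i).$$
The function $R$ is homogeneous of degree zero, and it is symmetric for centered features. Since $Q\preceq d_{\max}\beta$,
$$\operatorname{tr}(G^{k+1}Q)\le d_{\max}\operatorname{tr}G^k. \tag{2}$$

## V. Analysis of the Error

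### A. An Effective Sample Size

We begin with a bound in terms of Kish's effective sample size $(\operatorname{tr}D)^2/\operatorname{tr}D^2$ [11], which here equals $t/W^{2T}(i,i)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $N=t/W^{2T}(i,i)$ for centered features, and $N=t/\max_jW^T(i,j)$ for arbitrary means. If $N>n+1$, then*
$$\mathcal E_i(t,T)\le\frac{l\sigma_\eta^2}{\sigma_x^2}\cdot\frac{n}{N-n-1}.$$

*Proof.* At least $N$ rows have positive weight, so $\beta$ is invertible. Let $\xi$ be a column of $X$, and let $X'$ consist of the other columns. Put
$$F=DX'(X'^*DX')^{-1}X'^*D,\qquad \tilde D=D-F .$$
Both are positive semidefinite and independent of $\xi$, and $\operatorname{rank}F\le n-1$. By block inversion, the diagonal entry of $G$ belonging to $\xi$ is $1/\xi^*\tilde D\xi$. The corresponding row of $GX^*D$ is $\xi^*\tilde D/\xi^*\tilde D\xi$.

Let $\tau=\operatorname{tr}\tilde D$ and $k=\tau^2/\operatorname{tr}\tilde D^2$. Since $\operatorname{tr}D^2\ge\operatorname{tr}\tilde D^2+\operatorname{tr}F^2$, Cauchy–Schwarz gives
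$$N\le\frac{(\operatorname{tr}D)^2}{\operatorname{tr}D^2}\le k+\operatorname{rank}F .$$
Hence $k\ge N-n+1>2$. If $\lambda_a$ are the eigenvalues of $\tilde D$, then
$$\mathbb E_\xi\frac1{\xi^*\tilde D\xi}\le\int_0^\infty\prod_a(1+2z\lambda_a)^{-1/2}dz\le\int_0^\infty\Big(1+\frac{2z\tau}k\Big)^{-k/2}dz=\frac{k}{\tau(k-2)}. \tag{3}$$
The first inequality holds because a nonzero mean decreases the Laplace transform. The second is Jensen's inequality for the convex function $\log(1+2z\lambda)/\lambda$, with weights $\lambda_a/\tau$.

For centered $\xi$, apply Gaussian integration by parts to the field $\tilde D\xi/\xi^*\tilde D\xi$. This is valid because $\operatorname{rank}\tilde D\ge3$, and gives
$$\mathbb E_\xi\frac{\xi^*\tilde D^2\xi}{(\xi^*\tilde D\xi)^2}=\frac12\Big(\mathbb E_\xi\frac{\tau}{\xi^*\tilde D\xi}-1\Big)\le\frac1{k-2}. \tag{4}$$
Summing over the columns proves the centered case.

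For arbitrary means, $k\ge\tau/d_{\max}\ge N-n+1$. Thus $d_{\max}$ times the right side of (3) is at most $1/(N-n-1)$. Now use (2). ∎

*Remark 1.* For centered features, equality holds whenever the weights are uniform on a set of agents. For $n=1$, the identity in (4) shows that $R$ is convex on the simplex. It is also symmetric, so (1) holds for every $t$.

### B. Derivatives of the Error

In Sections V-B to V-D, the features are centered, $m\ge2$, all weights are positive, $n\le t$, and $t$ is large. We will show that
$$(w_j-w_k)(\partial_jR-\partial_kR)>0\quad\text{whenever }w_j\ne w_k. \tag{5}$$
We use the following facts from [12, Corollary 5.35], [13, Proposition 10.4] and [14, Theorem 4].

**Lemma 1.** *Let $\Gamma$ be a $p\times q$ standard Gaussian matrix.*

*(a) For $z\ge0$, $\ \mathbb P(\|\Gamma\|>\sqrt p+\sqrt q+z)\le2e^{-z^2/2}$.*

*(b) If $p-q\ge4$ and $z\ge1$, then $\mathbb P\big(\|\Gamma^\dagger\|\ge ez\sqrt p/(p-q+1)\big)\le z^{-(p-q+1)}$.*

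*(c) If $0\preceq\Sigma\preceq I$, then $\mathbb E\|\Sigma^{1/2}(\Gamma^*\Gamma/p-I)\Sigma^{1/2}\|\le C\big(\sqrt{\operatorname{tr}\Sigma/p}+\operatorname{tr}\Sigma/p\big)$.*

In particular, $\sqrt p\,\|\Gamma^\dagger\|$ has bounded moments as $p\to\infty$ if $q/p$ stays away from $1$. Since $mt\ge2n$, dominated convergence shows that $R$ is twice continuously differentiable in a general positive definite $D$.

Remove from $X$ either one row $a$, or two rows $a,b$ belonging to different agents. Let $Z$ consist of the removed rows, and let $\Delta$ be their diagonal weight matrix. Write $\beta_0,G_0,Q_0,r_0,B_j^0$ for the quantities formed without these rows, and put $g_k=\operatorname{tr}G_0^k$.

Let $\Upsilon$ be the diagonal part of $G_0Q_0G_0^2$ in an eigenbasis of $G_0$. Then $\Upsilon\succeq0$ and $\operatorname{tr}\Upsilon=\operatorname{tr}(G_0^3Q_0)$. Define
$$K=ZG_0Z^*,\quad L=ZG_0^2Z^*,\quad V=I+ZG_0Q_0G_0Z^*,\quad Y=Z\Upsilon Z^*,$$
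$$J=(\Delta^{-1}+K)^{-1},\qquad A=(I+\Delta K)^{-1}=I-JK .$$

**Lemma 2.** *If one row of agent $j$ is removed, then*
$$\partial_jR/t=2\,\mathbb E[A^2(JLV-Y)]. \tag{6}$$
*If rows of agents $j,k$ with $w_j\neq w_k$ are removed, then*
$$H:=\frac{\partial_jR-\partial_kR}{t(w_j-w_k)}=\mathbb E\operatorname{tr}\big[2UY+J'LJ'V-2ULJV\big], \tag{7}$$
*where $\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $J'=A\Pi A^*$, and $U=A\Pi(KA)\Pi A^*\succeq0$.*

*Proof.* Let $M_0$ be the analogue of $GX^*D$ without the removed rows. For any positive definite $\Delta$, the Woodbury formula gives
$$GX^*D=\big[(I-G_0Z^*JZ)M_0,\ \ G_0Z^*J\big].$$
Therefore
$$r=r_0-2\operatorname{tr}(JZG_0Q_0G_0^2Z^*)+\operatorname{tr}(JLJV).$$
In the eigenbasis of $G_0$, changing the sign of a column of $Z$ preserves both $J$ and the law of $Z$. Hence
$$R=\mathbb E[r_0-2\operatorname{tr}(JY)+\operatorname{tr}(JLJV)]. \tag{8}$$
For one row, $dJ/d\Delta=A^2$. The $t$ rows of an agent are exchangeable, so (6) follows.

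For two rows, replace $\Delta$ by $\Delta+z\Pi$. Its eigenvalues are $w_j+z^2/(w_j-w_k)$ and $w_k-z^2/(w_j-w_k)$, up to $O(z^4)$. By rotational invariance, $R$ depends only on the spectrum of $D$. Thus $H$ is half the second derivative of (8) at $z=0$. The first two derivatives of $J$ are $J'$ and $-2U$, which gives (7). Finally, $0\preceq KA\preceq K$, so $U\succeq0$. ∎

Label the agents so that $w_1$ is the largest weight, and put $\omega=\sum_{j\ge2}w_j$. We prove (5) in two regimes.

### C. Well-Conditioned Weights

The leave-one-out equations below are of the kind used in [5], [6]. We apply them to the divided difference $H$ itself, so the conclusion does not weaken as $w_j-w_k\to0$.

**Proposition 1.** *For all $\delta,\epsilon\in(0,1)$ there is $t_1$ such that (5) holds if $t\ge\max(n,t_1)$ and either $t-n\ge\delta t$ or $\omega\ge\epsilon w_1$.*

*Proof.* Suppose instead that $H\le0$ along a sequence of instances with $t\to\infty$. Constants in this proof may depend on $\delta$ and $\epsilon$. Normalize $\sum_ad_a=1$. Then $d_a\le1/t$, and $\pi_j=tw_j$ is a probability vector.

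*Step 1: moments.* We have
$$\beta_0=\sum_j\pi_j\frac{B_j^0}t\succeq\sum_{j<k}\pi_j\pi_k\frac{B_j^0+B_k^0}t .$$
If $t-n\ge\delta t$, use the first expression. Otherwise use the second, whose coefficients sum to at least $(1-\pi_1)/2\ge\epsilon/4$. In both cases, Lemma 1(b), concavity of $\lambda_{\min}$ and Jensen's inequality show that $\|G_0\|$ and $\|G\|$ have bounded moments. So does $t\|Q\|\le\|\beta\|$.

Let $c_k=\mathbb E\operatorname{tr}G^k$. Since $\mathbb E\beta=I$, Jensen's inequality gives $n\le c_k\le Cn$ for $k\le3$. Put
$$h_a=\frac{d_ac_1}{1+d_ac_1},\qquad v=\sum_ah_a(1-h_a),\qquad \bar h=\frac1v\sum_ah_a^2(1-h_a).$$
Then $1-h_a\ge c$ and $cn\le v\le Cn$.

*Step 2: concentration.* In every fixed $L^p$, the nuclear norm of $G_0-G=G_0Z^*JZG_0$ is $O(n\|\Delta\|)$, and that of $Q-Q_0$ is $O(n/t^2)$. Removing the rows therefore changes $\operatorname{tr}G^k$ by $O(n\|\Delta\|)$ and $\operatorname{tr}(G^kQ)$ by $O(n/t^2)$. By the Efron–Stein inequality,
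$$\operatorname{Var}(\operatorname{tr}G^k)\le Cn^2\sum_ad_a^2\le Cn^2/t .$$
A Gaussian quadratic form with symmetric matrix $M$ has variance $2\|M\|_F^2$. It follows that, in $L^2$ and uniformly in the removed rows,
$$(K-c_1I)/t\to0,\qquad(L-c_2I)/t\to0,\qquad V-(1+r_0)I\to0 .$$
The resolvent identity also gives $\|A-(I+c_1\Delta)^{-1}\|\le\|K-c_1I\|/t$.

The matrices $A$, $t\Delta$, $K/n$, $L/n$, $V$ and $tY/n$ have bounded moments, by (2). By Cauchy–Schwarz, we may substitute these approximations in expectations of their products, at a cost of $o(1)$.

*Step 3: trace identities.* Remove one row $a$, so that $Gx_a=AG_0x_a$. Up to errors $o(n)$ that are uniform in $a$,
$$\mathbb E\,x_a^*Gx_a=(1-h_a)c_1,\qquad \mathbb E\,x_a^*G^2x_a=(1-h_a)^2c_2,$$
$$\mathbb E\,x_a^*G^3x_a=\mathbb E[A^2(x_a^*G_0^3x_a-JL^2)]=(1-h_a)^2(c_3-h_ac_2^2/c_1).$$
Multiply by $d_a=h_a/(c_1(1-h_a))$ and sum over $a$. The left sides sum to $n$, $c_1$ and $c_2$, so
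$$\sum_ah_a=n+o(n),\qquad \frac{c_2}{c_1^2}=\frac{1+o(1)}v,\qquad c_3=(1+\bar h)\frac{c_2^2}{c_1}+o(n). \tag{9}$$
Multiplying the last two by $d_a^2$ instead, and using (9), gives $1+R=v^{-1}\sum_ah_a+o(1)$ and
$$c_1\mathbb E\operatorname{tr}(G^3Q)=\frac{c_2}v\sum_ah_a^2(1+\bar h-h_a)+o(n)=(1+R)c_2\bar h+o(n). \tag{10}$$

*Step 4: the sign.* Now remove rows $a,b$ of agents $j,k$. Put $s=h_a+h_b$ and $f=(1-h_a)(1-h_b)$. At $K=c_1I$ we have
$$J=\operatorname{diag}(h_a,h_b)/c_1,\qquad J'=f\Pi,\qquad U=c_1f\operatorname{diag}(1-h_a,1-h_b).$$
Substituting in (7) and using (10),
$$H=2f(1+R)c_2\big[(1-s)^2-h_ah_b+(2-s)\bar h\big]+o(n). \tag{11}$$

Pass to a subsequence on which $h_a,h_b,\bar h$ converge, and use the same letters for the limits. Each of the two agents has $t\ge n$ rows. By (9), $s\le1$ and $\limsup v/t\le1-h_a^2-h_b^2$. The last quantity is positive because $h_a,h_b<1$. Thus
$$\bar h\ge\frac{h_a^2(1-h_a)+h_b^2(1-h_b)}{1-h_a^2-h_b^2}\ge\frac{s^2}3 .$$
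To check the second inequality, clear denominators and fix $s$. The inequality is then affine in $h_ah_b\in[0,s^2/4]$. At the two endpoints it follows from $1+s\le3$ and $2-3s+2s^2\ge0$.

The bracket in (11) therefore has limit at least $(1-s)^2+s^2/12\ge1/13$. Hence $H\ge cn$ eventually, a contradiction. ∎

### D. One Dominant Agent with Nearly Square Data

In the remaining regime, a few very small eigenvalues of $B_1$ can determine the error, and the traces need not concentrate. We use exact identities instead. Put
$$\bar G=(I+w_1B_1)^{-1},\qquad\gamma_k=\operatorname{tr}\bar G^k,\qquad u_k=\gamma_k-\gamma_{k+1}\ge0,$$
$$\kappa=1/w_1,\qquad\nu=t-n,\qquad\psi=\kappa+\nu+\gamma_1 .$$
The next lemma uses the exact condition $\nu\ge0$.

**Lemma 3.** *If $\nu\ge0$ and $\mathbb E\gamma_1\le n/2$, then*
$$\mathbb E[(\kappa+\gamma_1)\gamma_2]\le11\,\mathbb E[(\kappa+u_1)\gamma_2],\qquad \mathbb E[\psi\gamma_2]\le50\,\mathbb E[\psi u_2].$$

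*Proof.* We have $\kappa u_{k-1}=\operatorname{tr}(X_1^*X_1\bar G^k)$. The divergence of the field $X_1\mapsto X_1\bar G^k$ is $t\gamma_k-ku_k-\sum_{i=0}^{k-1}u_i\gamma_{k-i}$. Since $t-u_0=\nu+\gamma_1$, Gaussian integration by parts gives
$$\mathbb E[(\nu+\gamma_1)\gamma_k]=\mathbb E\Big[\kappa u_{k-1}+ku_k+\sum_{i=1}^{k-1}u_i\gamma_{k-i}\Big]. \tag{12}$$
Take $k=3$ and use $u_3\le\gamma_1u_2$ to obtain
$$\mathbb E[\nu\gamma_3+\gamma_2^2]=\mathbb E[(\kappa+2\gamma_1)u_2+3u_3]\le\mathbb E[(\kappa+5\gamma_1)u_2]. \tag{13}$$
Since $u_2\le\min(u_1,\gamma_2)$ and $\gamma_1=u_1+\gamma_2$, we have $\gamma_1u_2\le2u_1\gamma_2$. So $\mathbb E\gamma_2^2\le\mathbb E[(\kappa+10u_1)\gamma_2]$, which gives the first claim.

Let $\Phi=\mathbb E[\nu\gamma_2+\gamma_2^2]$. By (13), $\Phi\le5\,\mathbb E[\psi u_2]$. The case $k=2$ of (12) gives $\mathbb E\gamma_1^2\le\mathbb E[\nu\gamma_2+2\gamma_1\gamma_2]$, and hence $\mathbb E\gamma_1^2\le4\Phi$.

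The case $k=1$ gives $\kappa\,\mathbb Eu_0\le\nu\,\mathbb E\gamma_1+\mathbb E\gamma_1^2$. Since $\mathbb Eu_0\ge\mathbb E\gamma_1\ge\mathbb E\gamma_2$, we get $\kappa\,\mathbb E\gamma_2\le\nu\,\mathbb E\gamma_2+\mathbb E\gamma_1^2\le5\Phi$. Adding these bounds yields $\mathbb E[\psi\gamma_2]\le10\Phi$. ∎

**Proposition 2.** *There are absolute constants $\delta,\epsilon\in(0,1)$ and $t_2$ such that (5) holds if $t\ge t_2$, $\ 0\le t-n<\delta t$ and $\omega<\epsilon w_1$.*

*Proof.* We choose $\delta\le1/8$ small, then $\epsilon\le\delta$ small, and then $t_2$ large. The constants $c,C$ are absolute, while $C_\delta$ may depend on $\delta$.

Normalize $t\omega=1$, and let $\theta=\omega/w_1<\epsilon$, so that $\kappa=t\theta$. We only remove rows of agents $j\ge2$, so $\|J\|\le\|\Delta\|\le1/t$. Define
$$\Lambda=1+\|G_0\|,\qquad\phi=\kappa(1+r_0)g_2,\qquad\Psi=\mathbb E[(\kappa+\gamma_1)\gamma_2].$$
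Since $\beta_0\succeq\sum_{j\ge2}w_j(B_1+B_j^0)$, the variable $\Lambda$ has bounded moments. Also $\bar G^{-1}\preceq I+\beta_0\preceq\Lambda\beta_0$. Together with (2), this gives
$$g_k\le\Lambda^k\gamma_k,\qquad\phi\le\Lambda^3(\kappa+\gamma_1)\gamma_2. \tag{14}$$

*Step 1: an event for the dominant agent.* Let $E_1=\{\gamma_1\le\delta t\}$, and let $B'$ be a principal submatrix of $B_1$ of order $n-\lfloor\delta t/2\rfloor$. By interlacing,
$$\gamma_1\le\delta t/2+\theta t^2\|B'^{-1}\|.$$
Lemma 1(b) and Markov's inequality give $\mathbb P(E_1^c)\le C_\delta\theta^8$. In particular $\mathbb E\gamma_1\le n/2$, so Lemma 3 applies.

Jensen's inequality gives $\mathbb E\gamma_1\ge n\theta/2$, so $\Psi\ge(\mathbb E\gamma_1)^3/n\ge ct^2\theta^3$. By Cauchy–Schwarz and the choice of $\epsilon$,
$$\mathbb E[\Lambda^7\psi\gamma_2;E_1^c]\le C_\delta t^2\theta^4\le\delta\Psi. \tag{15}$$

*Step 2: upper bounds.* Fix $B_1$ in $E_1$. At most $2\delta t$ eigenvalues of $w_1B_1$ are below $1$. Hence $w_1B_1\succeq P$ for an orthogonal projection $P$ with $\dim\ker P\le t/4$.

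Let $\Gamma_j$ consist of the remaining rows of $X_j/\sqrt t$. Let $\sigma_j$ be its least singular value on $\ker P$, with $\sigma_j=\infty$ if $P=I$. For every vector $z$,
$$\|(I-P)z\|\le(\|\Gamma_jz\|+\|\Gamma_j\|\|Pz\|)/\sigma_j .$$
Therefore
$$\lambda_{\min}(P+\Gamma_j^*\Gamma_j)^{-1/2}\le1+(1+\|\Gamma_j\|)/\sigma_j .$$
The matrix $\beta_0$ dominates a convex combination of the matrices $P+\Gamma_j^*\Gamma_j$. By Lemma 1, $\Lambda$ has bounded moments conditionally on $B_1$, uniformly on $E_1$. With (14) and (15), we obtain
$$\mathbb E\phi\le C\Psi,\qquad\mathbb E[\phi\Lambda^3g_1/t]\le C\delta\Psi. \tag{16}$$

*Step 3: lower bounds.* We have
$$\bar G^{1/2}\beta_0\bar G^{1/2}-I=\sum_{j\ge2}tw_j\,\bar G^{1/2}(B_j^0/t-I)\bar G^{1/2}.$$
On $E_1$, Lemma 1(c) bounds the conditional mean of its norm by $C\sqrt\delta$. So there is an event $E_2$, of conditional probability at least $1/2$, on which
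$$G_0=\bar G^{1/2}(I+\Xi)\bar G^{1/2},\qquad\|\Xi\|\le C\sqrt\delta\le1/2 .$$
On $E_1\cap E_2$ we have $g_2\ge\gamma_2/4$ and $g_1\le2\delta t$. Moreover, $\kappa Q_0\succeq w_1B_1$. Hölder's inequality for Schatten norms gives, for $k=1,2$,
$$\kappa\operatorname{tr}(G_0^{k+1}Q_0)\ge\operatorname{tr}\big[(I-\bar G)(I+\Xi)(\bar G(I+\Xi))^k\big]\ge u_k-C\sqrt\delta\,\gamma_k .$$
Take $k=1$, and use (15) and the first part of Lemma 3:
$$\mathbb E\phi\ge\tfrac18\,\mathbb E[(\kappa+u_1-C\sqrt\delta\gamma_1)\gamma_2;E_1]\ge c\Psi. \tag{17}$$
Take $k=2$, and note that $\psi\le3\delta t$ on $E_1$. By (15) and the second part of Lemma 3,
$$\begin{aligned}\mathbb E\frac{\kappa\operatorname{tr}(G_0^3Q_0)}{(1+3g_1/t)^2}&\ge c\,\mathbb E[(u_2-C\sqrt\delta\gamma_2)_+;E_1]\\&\ge\frac c{\delta t}\mathbb E[\psi(u_2-C\sqrt\delta\gamma_2);E_1]\ge\frac{c\,\mathbb E[\psi\gamma_2]}{\delta t}\ge\frac{c\Psi}{\delta t}.\end{aligned} \tag{18}$$

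*Step 4: pairs containing agent 1.* Remove one row of an agent $j\ge2$. Gaussian fourth moments give
$$\mathbb E_Z[LV]\le3g_2(1+r_0),\qquad\mathbb E_Z[KY]\le3g_1\mathbb E_ZY .$$
Jensen's inequality, under the law tilted by $Y$, yields
$$\mathbb E_Z[A^2Y]\ge\operatorname{tr}(G_0^3Q_0)/(1+3g_1/t)^2 .$$
By (6), (16) and (18),
$$\kappa\,\partial_jR\le(C-c/\delta)\Psi<0 .$$
Homogeneity gives $\sum_jw_j\partial_jR=0$, so $\partial_1R>0$. This proves (5) for every pair containing agent 1.

*Step 5: the other pairs.* Remove rows of agents $j,k\ge2$, and let $\chi=\operatorname{tr}K/t$. Then $\|A-I\|\le\chi$ and $\|U\|\|J\|\le\chi(1+\chi)^2$. Since $\operatorname{tr}(UY)\ge0$, the integrand in (7) is at least
$$\operatorname{tr}(\Pi L\Pi V)-C(\chi+\chi^4)\operatorname{tr}L\,\operatorname{tr}V .$$
Direct computation gives
$$\mathbb E_Z\operatorname{tr}(\Pi L\Pi V)=2g_2(1+r_0)+2\operatorname{tr}(G_0^4Q_0).$$
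The $L^p$ norm of a positive semidefinite Gaussian quadratic form is at most $C_p$ times its mean. Using Hölder's inequality, $g_1/t\le\Lambda$, (16) and (17), we conclude that
$$\kappa H\ge2\,\mathbb E\phi-C\,\mathbb E[\phi\Lambda^3g_1/t]\ge(c-C\delta)\Psi>0 .\qquad∎$$

### E. The Threshold

We can now combine the two regimes.

**Theorem 2.** *There is an absolute constant $t_0$ with the following property. Let Assumption 1 hold with centered features, and let $t\ge\max(n,t_0)$. Then $R(Pw)\le R(w)$ for every $m$, every probability vector $w\in\mathbb R^m$ and every doubly stochastic $P$. In particular, (1) holds.*

*Proof.* The case $m=1$ is trivial. For $m\ge2$, take $\delta,\epsilon$ from Proposition 2 and let $t_0=\max(t_1,t_2)$. The two propositions give (5) on $(0,\infty)^m$. By the Schur–Ostrowski criterion [8, Theorem 3.A.4], a symmetric $C^1$ function satisfying (5) cannot increase under a doubly stochastic map. This proves the claim for positive $w$.

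Now let $w\ge0$. We may assume $R(w)<\infty$. By the Gauss–Markov theorem, $r$ is at least the trace of the inverse unweighted Gram matrix of the positively weighted rows. That trace is therefore integrable, and so is $\operatorname{tr}G$. By (2) and dominated convergence, $R(w+z\mathbf 1)\to R(w)$ as $z\downarrow0$. Fatou's lemma gives
$$R(Pw)\le\liminf_{z\downarrow0}R(Pw+z\mathbf 1)\le R(w).$$
Finally, take $w=W^Te_i$ and $P=W$. ∎

The condition $t\ge n$ cannot be relaxed by a single sample.

**Theorem 3.** *For all $1\le t<n$, there is a star network satisfying Assumption 2 on which, for centered features,*
$$\mathcal E_1(t,1)<\mathcal E_1(t,2)<\infty .$$
*The averaged Gram matrix of agent 1 is almost surely invertible at both steps.*

*Proof.* Let $\theta\in(0,1)$, $p=\theta/(1+\theta)$ and $m=M+2$. Set $W(1,2)=1-p$ and $W(1,j)=p/M$ for $j\ge3$. Complete $W$ symmetrically, and put the remaining mass on the diagonal. This chain is irreducible and aperiodic, so Assumption 2 holds. Up to scale,
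$$We_1=\Big(0,\ 1,\ \frac\theta M,\dots\Big),\qquad W^2e_1=\Big(1+\frac{\theta^2}M,\ \theta,\ \frac{\theta(1+\theta)(1-p/M)}M,\dots\Big).$$

As $M\to\infty$, we have $M^{-1}\sum_{j\ge3}B_j\to tI$ almost surely, and the contribution of these agents to $Q$ vanishes. By (2) and Lemma 1(b), both values of $r$ are bounded in $L^2$. With $\Omega=B_2+t(1+\theta)I$, it follows that
$$\lim_MR(We_1)=R_1:=\mathbb E\operatorname{tr}[B_1(B_1+\theta tI)^{-2}],$$
$$\lim_MR(W^2e_1)\ge R_2:=\mathbb E\|(B_1+\theta\Omega)^{-1}X_1^*\|_F^2 .$$
It suffices to show that $R_2>R_1$ for small $\theta$.

Let $\lambda=\lambda_{\min}(X_1X_1^*)$ and $\mathcal I(z)=\mathbb E[\operatorname{tr}(X_1X_1^*)^{-1};\lambda\ge z]$. Each diagonal entry of $(X_1X_1^*)^{-1}$ has the law of $1/\chi^2_{n-t+1}$. Hence $\mathbb P(\lambda<z)=O(z^{(n-t+1)/2})$ as $z\downarrow0$. When $n-t=1$, we also have $\mathcal I(z)\to\infty$. In every case, $\mathbb P(\lambda<z)/z=o(\mathcal I(z))$.

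Since $z/(z+\theta t)^2\le\min\{1/z,1/(4\theta t)\}$, for each fixed $b>0$ we get
$$R_1\le\mathcal I(b\theta)+\frac{\mathbb P(\lambda<b\theta)}{4\theta}=(1+o(1))\,\mathcal I(b\theta)\qquad(\theta\downarrow0). \tag{19}$$

To bound $R_2$, work in the singular bases of $X_1$, so that $X_1=[\Sigma,\ 0]$ with $\Sigma$ diagonal. The matrix $\Omega$ keeps its law and is independent of $\Sigma$. Partition it accordingly, and put $F=\Omega_{22}^{-1}\Omega_{21}$. Block elimination gives
$$(B_1+\theta\Omega)^{-1}X_1^*=\begin{bmatrix}I\\-F\end{bmatrix}(I+\Xi)^{-1}\Sigma^{-1},\qquad\Xi=\theta\Sigma^{-2}(\Omega_{11}-\Omega_{12}F).$$
On $\{\lambda\ge b\theta\}$ we have $\|\Xi\|\le\|\Omega\|/b$. By independence,
$$R_2\ge\mathcal I(b\theta)\,\min_{i\le t}\ \mathbb E\inf_{\|\Xi\|\le\|\Omega\|/b}\left\|\begin{bmatrix}I\\-F\end{bmatrix}(I+\Xi)^{-1}e_i\right\|^2,$$
where the infimum is over $\Xi$ with $I+\Xi$ invertible.

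Let $b\to\infty$ and $\theta\to0$. By Fatou's lemma, the $i$-th expectation has lower limit at least $1+\mathbb E\|Fe_i\|^2$, with $F$ evaluated at $\theta=0$. This exceeds $1$, because $\Omega_{21}e_i\ne0$ almost surely. So there are $b,c>0$, depending only on $(t,n)$, such that $R_2\ge(1+c)\mathcal I(b\theta)$ for all small $\theta$. Comparing with (19) completes the proof. ∎

*Remark 2.* In Theorem 3, the lightly weighted agents decide how the dominant agent's data are extended to the directions it has not observed. After one step they act isotropically. The second step gives one of them a visible weight, and its random Gram matrix carries noise into those directions.

*Remark 3.* Centering cannot be dropped from Theorem 2. Take $n=1$, $t\ge5$, $\sigma_x=1$, and a six-cycle with weight $1/3$ on each edge and self-loop. Give the adjacent agents 1 and 2 the mean $\mu$, and center the others. As $\mu\to\infty$,
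$$t\mu^2r\to\frac{w_1^2+w_2^2}{(w_1+w_2)^2},$$
and (2) shows that the left side is bounded in $L^2$. For agent 1, the limit is $1/2$ at $T=1$ and $13/25$ at $T=2$.

## VI. Determining the Number of Communication Steps

Suppose the features are centered. Once $t\ge\max(n,t_0)$, Theorem 2 shows that an agent that meets an accuracy target after $T$ steps still meets it after any larger number. The network can therefore run as many steps as its most demanding agent needs without harming any other agent.

Theorem 1 gives an explicit choice. The target $\mathcal E_i(t,T)\le\varepsilon$ is met as soon as
$$W^{2T}(i,i)\le\frac{t}{n+1+nl\sigma_\eta^2/(\sigma_x^2\varepsilon)} .$$
This rule needs no bound on $\|\Theta\|$. If only $\rho(W)$ is known, one can use $W^{2T}(i,i)\le1/m+\rho(W)^{2T}$.

## VII. Numerical Example

The experiment in [1] uses the six-cycle of Remark 3, with centered features, $n=2$, and a first communication phase at $t=20$. For $T\ge1$,
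$$W^{2T}(i,i)=\tfrac16\big(1+2(4/9)^T+9^{-T}\big).$$
The centralized estimate has $R=2/(6t-3)$. Evaluating Theorem 1 gives the following bounds, valid for all $t\ge20$.

| $T$ | 1 | 2 | 3 | 5 | 7 |
|---|---|---|---|---|---|
| Ratio of $\mathcal E_i(t,T)$ to the centralized error, at most | 2.06 | 1.43 | 1.19 | 1.04 | 1.01 |

Seven steps thus bring every agent within one percent of the centralized mean squared error. The design in [1], which is based on a different, high-probability criterion, uses $T=38$.

## VIII. Conclusion and Future Work

For centered Gaussian features, we showed that an extra communication step is harmless on every network exactly when $t\ge n$, with at most finitely many exceptional pairs $(t,n)$. We have not computed $t_0$, and the pairs with $2\le n\le t<t_0$ remain open. We conjecture that none of them is an exception. It would also be of interest to find the threshold for non-Gaussian features.
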